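\documentclass{amsart}
\usepackage{amsmath,amsfonts,geometry,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbf{M}_{\alpha}}
\newcommand{\ep}{\epsilon}
\newcommand{\wsum}{\sideset{}{^{*}}\sum}

\begin{document}
\title{Exchange Value Can Force A Transport System To Ramify Infinitely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Between finitely many sources and consumers, the ramified transportation cost is minimized by a finite forest. We show that finiteness can fail once the exchange value of Xia and Xu is counted and a shipment may be split among several routes. For every exponent $\alpha<1$ close to $1$, we give a planar economy with eleven goods and ten consumers in which transportation cost minus exchange value has no finite minimizer. Every minimizing sequence converges to one explicit web with infinitely many junctions. The loss from using only $\nu$ edges is exponentially small in $\nu$, while systems with a single route between each source and consumer lose a fixed amount.
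\end{abstract}
\maketitle

\section{Introduction}

Ramified optimal transportation (e.g. \cite{gilbert}, \cite{xia1}, \cite{msm}, \cite{book}) charges $w^{\alpha}$ per unit length for carrying a mass $w$, where $\alpha<1$. A basic fact of the theory is that finite data have finite solutions. Cycles can be removed without raising the cost, so the optimum is attained by a forest with fewer junctions than terminals (\cite{xia1}, \cite[Propositions 1.7 and 1.8]{survey}). Optimal networks with infinitely many junctions have been constructed (\cite{mm}, \cite{pst}, \cite{ct}), but these have infinitely many terminals.

Xia and Xu \cite{xx} observed that a transport system also works as a market. Goods which meet at a junction can be swapped without changing the load on any edge. They called the resulting gain in welfare the \textit{exchange value} $\mathcal{V}$, and proposed to minimize $\M-\sigma\mathcal{V}$, where $\M$ is the transportation cost. They assumed that at most one route joins each source to each consumer, and did not discuss the existence of a minimizer. One would like to know whether this assumption is harmless, and whether a finite economy always has a finite optimal system.

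In this article, we answer both questions in the negative by solving the problem exactly for one planar economy.
\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=2.7]
\foreach \j in {0,...,9}{
\draw[very thick] (0,0)--({36*\j}:0.75);
\foreach \a/\b in {1/0.519,0.519/0.269,0.269/0.14,0.14/0.073,0.073/0.038}{
\draw ({36*\j}:\a)--({36*\j+36}:\b);
\draw ({36*\j}:\a)--({36*\j-36}:\b);}
\fill ({36*\j}:1) circle (0.02);
\draw[fill=white] ({36*\j}:0.75) circle (0.02);}
\end{tikzpicture}
\caption{The optimal system $G_\infty$. Thick edges point outward and thin edges point inward.}
\label{fig}
\end{figure}
In Figure \ref{fig}, a staple good travels in bulk from the center to ten consumers (white dots) along ten spokes. Ten other goods are produced on an outer ring (black dots). Each consumer orders from the producers on one side of her, but prefers those on the other side. Extra cargo rides outward on a spoke almost for free, and the spokes are closer together near the center. So it pays to change spokes as far inward as possible. Now, an edge that makes a delivery before the exchange can be used after the exchange to take other cargo inward, and vice versa. As a result, half of the remaining cargo is delivered at each level, and the process never ends.

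For economics, this shows that exchange can determine the whole architecture of a network. For mathematics, it shows that the cost $w^\alpha$ can produce an accumulation of junctions from finitely many terminals, once one network has to carry two plans. We know of no earlier example of this. Loops in optimal networks under varying loads or damage were studied in \cite{corson}, \cite{ksm} and \cite{dmm}. The closest result in spirit is that of Krauthgamer and Mosenzon \cite{km}: the size of an abstract graph that reproduces all multicommodity flows among six terminals cannot be bounded. Infinite spider webs are also known as stationary varifolds \cite{aa}. Our proof starts from a calibration with one potential for each kind of cargo, an idea taken from \cite{mm} (see also \cite{mmst}). A calibration alone does not suffice, because the problem is not convex and finite competitors come exponentially close to the optimum. The main step is a rigidity estimate that absorbs the errors at all scales at once.

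Section 2 recalls the model. Section 3 constructs the economy and the web, and states the main result, Theorem \ref{main}. Section 4 proves a lower bound for the transportation cost. Section 5 deduces the main result from it.

The following notation is used throughout.
\begin{itemize}
\item $X$: a compact convex subset of $\mathbb{R}^2$ containing the unit disc.
\item $\ep=1-\alpha$ and $\delta=\ep^2$.
\item $\gamma=\pi/5$, $v_j=(\cos j\gamma,\sin j\gamma)$ and $v_j^\perp=(-\sin j\gamma,\cos j\gamma)$, for $j\in\mathbb{Z}_{10}$.
\item $\tau$: the unit direction of an edge. Integrals over edges are taken with respect to length.
\item $c,C$ and the constants in $O(\cdot)$: positive absolute constants, which may change from line to line.
\end{itemize}

\section{Exchange Value and Ramified Optimal Transportation}

\subsection{Consumers}

Good $i$ is supplied at $x_i\in X$. Consumer $j$ lives at $y_j\in X$. She has a continuous, concave, increasing utility function $u_j$, a positive price vector $p_j$, and some wealth. She orders a bundle $\bar q_j=(\bar q_{ij})_i$ which maximizes $u_j$ within her budget. Put
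\[
\mathbf{a}=\sum_{i,j}\bar q_{ij}\delta_{x_i},\qquad \mathbf{b}=\sum_{i,j}\bar q_{ij}\delta_{y_j}.
\]
A \textit{plan} is a nonnegative matrix $q$ with the same row and column sums as $\bar q$. Its welfare is measured by
\[
S(q)=\sum_j e_j\big(p_j,u_j(q_j)\big),\qquad e_j(p_j,\tilde u)=\min\{p_j\cdot z: z\ge0,\ u_j(z)\ge\tilde u\}.
\]
We do not normalize the total mass, since a change of unit only rescales the parameter $\sigma$ below.

\subsection{Transport Paths}

A \textit{transport path} $G$ from $\mathbf{a}$ to $\mathbf{b}$ is a finite directed graph in $X$ with straight edges and weights $w(e)>0$. Its vertices include all $x_i$ and $y_j$, and the net outflow at each vertex is the mass of $\mathbf{a}-\mathbf{b}$ there. Its cost is
\[
\M(G)=\sum_e w(e)^\alpha\,length(e).
\]
A \textit{route} is a directed path in $G$, without repeated vertices, from some $x_i$ to some $y_j$.

\begin{definition}\label{compat}
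A routing of a plan $q$ assigns nonnegative masses to the routes, so that those from $x_i$ to $y_j$ have total mass $q_{ij}$ and those through any edge $e$ have total mass $w(e)$. If a routing exists, $q$ is compatible with $G$.
\end{definition}

We call $G$ a \textit{single-route} path if at most one route joins each $x_i$ to each $y_j$. For such paths, Definition \ref{compat} is the one in \cite{xx}. Compatibility through decompositions into curves is also used in \cite{xs}.

Let $\Omega(\bar q)$ be the set of transport paths compatible with $\bar q$. For $G\in\Omega(\bar q)$, let $\mathcal{F}_G$ be the compact set of plans $q$ that are compatible with $G$ and satisfy $u_j(q_j)\ge u_j(\bar q_j)$ for all $j$. The exchange value of $G$ is $\mathcal{V}(G)=\max_{q\in\mathcal{F}_G}S(q)-S(\bar q)$. The problem of \cite[Section 4]{xx}, with the single-route assumption lifted, is the following.

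\begin{problem}\label{prob}
Given $\alpha\in[0,1)$ and $\sigma\ge0$, minimize $H_{\alpha,\sigma}(G)=\M(G)-\sigma\mathcal{V}(G)$ over $\Omega(\bar q)$.
\end{problem}

\section{A Planar Economy and Its Web}

\subsection{Preferences and Prices}

Let $R=3/4$ and let $W$ be large. The staple is supplied at $x_*=0$. For $j\in\mathbb{Z}_{10}$, put $x_j=v_j$ and $y_j=Rv_j$. Let $P^*$ be the matrix which ships $W$ from $x_*$ to every consumer. For $k\in\mathbb{Z}_{10}$, let $P^k$ be the matrix whose nonzero entries are
\[
P^k_{k,k-1}=P^k_{k+1,k+2}=\tfrac23,\qquad P^k_{k,k+2}=P^k_{k+1,k-1}=\tfrac13 .
\]
We call these four shipments the \textit{cargo of type} $k$. Define
\[
\bar q=P^*+\sum_{k\text{ even}}P^k,\qquad \hat q=P^*+\sum_{k\text{ odd}}P^k .
\]
In both matrices, each $x_j$ supplies $1$ and each $y_j$ receives $W+1$. Apart from the staple, their supports are disjoint. Consumer $j$ has
\[
u_j(z)=\sum_i\big(z_i+\min(z_i,\bar q_{ij})+2\min(z_i,\hat q_{ij})\big),\qquad
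p_{ij}=\begin{cases}3/2&\text{if }\bar q_{ij}>0,\\ 4&\text{otherwise,}\end{cases}
\]
and wealth $p_j\cdot\bar q_j$. For a plan $q$, write $\Delta(q)=\sum_{i,j}(\hat q_{ij}-q_{ij})_+$.

\begin{lemma}\label{econ}
The bundle $\bar q_j$ is the unique optimal order of consumer $j$, and $u_j(\hat q_j)>u_j(\bar q_j)$. Every plan $q$ with $u_j(q_j)\ge u_j(\bar q_j)$ for all $j$ satisfies $S(q)\le S(\hat q)-\Delta(q)$.
\end{lemma}

\begin{proof}
If $\bar q_{ij}>0$, the $i$-th term of $u_j$ has slope at least $2$ below $\bar q_{ij}$ and slope $1$ above it. Otherwise its slope is at most $3$. So $\bar q_j$ is the unique maximizer of $u_j(z)-p_j\cdot z$, which gives the first claim. It also gives
\[
e_j(p_j,\tilde u)\ge p_j\cdot\bar q_j+\tilde u-u_j(\bar q_j),
\]
with equality at $\tilde u=u_j(\bar q_j)$. As $e_j$ is convex in $\tilde u$, its slope beyond this level is at least $1$.

For any plan $q$, the bundles $q_j$ and $\hat q_j$ have the same total. Hence $\Delta_j:=\sum_i(\hat q_{ij}-q_{ij})_+$ equals $\sum_i(q_{ij}-\hat q_{ij})_+$, and $u_j(q_j)-u_j(\hat q_j)\le\Delta_j-2\Delta_j=-\Delta_j$. The other claims follow.
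\end{proof}

\subsection{The Web}

Let $\theta_*$ be the acute angle with $\sin(\theta_*+\gamma)=2\sin\theta_*$, and put
\[
\beta=\sin\theta_*=\frac{\sin\gamma}{\sqrt{5-4\cos\gamma}}\approx0.443,\qquad
\lambda=\frac{\cos(\theta_*+\gamma)}{\cos\theta_*}=\frac{2\cos\gamma-1}{2-\cos\gamma}\approx0.519 .
\]
From now on $\ep$ is small, and $W$ is large depending on $\ep$. In particular, $W^{-\ep}\le\delta$. For $n\ge0$, let
\[
m_n=2^{-n-1},\qquad \kappa_n=\frac{(W+2m_n)^\alpha-(W+m_n)^\alpha}{m_n}\in(0,\delta].
\]
The map $\theta\mapsto\arcsin(\frac12\sin(\theta+\gamma))$ has derivative $\lambda/2$ at its fixed point $\theta_*$. So the contraction principle in $\ell^\infty$ gives a sequence $\theta_n=\theta_*+O(\ep)$ with $2\sin\theta_n=2^{\ep}\sin(\theta_{n+1}+\gamma)-m_n^{\ep}\kappa_n$. With $a_n=\sin(\theta_n+\gamma)$ and $b_n=\sin\theta_n$, this reads
\begin{equation}\label{force}
m_{n+1}^{-\ep}a_{n+1}=2m_n^{-\ep}b_n+\kappa_n .
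\end{equation}
Set $r_0=1$ and $r_{n+1}=r_n\cos(\theta_n+\gamma)/\cos\theta_n$. Then $r_{n+1}/r_n=\lambda+O(\ep)$.

\begin{definition}
The web $G_\infty$ has the following edges, for all $j\in\mathbb{Z}_{10}$.
\begin{enumerate}
\item For each $n\ge0$, an edge of weight $m_n$ from $r_nv_j$ to each of $r_{n+1}v_{j\pm1}$.
\item A spoke from $0$ to $y_j$, which has weight $W+2m_n$ at radii between $r_{n+1}$ and $r_n$.
\end{enumerate}
\end{definition}

We label the edges in (1) by $\mathfrak{c}=(j,\pm,n)$ and call $n$ the \textit{level}. The direction $\tau_{\mathfrak c}$ and the length $l_n$ of such an edge satisfy
\begin{equation}\label{edge}
\tau_{\mathfrak c}\cdot v_j=-a_n,\qquad \tau_{\mathfrak c}\cdot v_{j\pm1}=-b_n,\qquad l_n=a_nr_n-b_nr_{n+1}.
\end{equation}
Thus (\ref{force}) is the balance of forces at a junction. Put $\psi_n=(2m_n)^{-1}\sum_{i\ge n}m_i^\alpha l_i$. Since $l_n=\beta(2-\lambda)r_n(1+O(\ep))$, and successive terms of the sum have ratio $\lambda/2+O(\ep)$, we have
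\begin{equation}\label{psi}
2\psi_n-\psi_{n+1}=m_n^{-\ep}l_n,\qquad \psi_n=\beta m_n^{-\ep}r_n(1+O(\ep)).
\end{equation}
The cost of the web is
\begin{equation}\label{cost}
\M(G_\infty)=20\psi_0+10R(W+1)^\alpha-10\sum_{n\ge0}m_n\kappa_nr_{n+1}.
\end{equation}

The web carries both $\bar q$ and $\hat q$, as follows. The staple uses the spokes. At each of $r_nv_k$ and $r_nv_{k+1}$ there is a mass $2m_n$ of type $k$, which splits equally between the two edges of level $n$. One half stays between the rays through $v_k$ and $v_{k+1}$. The other half reaches spoke $k-1$ or $k+2$ and follows it to the consumer. Since $\sum_{n\text{ even}}m_n=2/3$, this realizes $P^k$. Each edge of level $n$ is used by exactly one even type and one odd type, each with mass $m_n$. In either plan, each spoke receives $m_n$ at radius $r_{n+1}$. It is therefore natural to put
\[
H_\infty=\M(G_\infty)-\sigma\big(S(\hat q)-S(\bar q)\big).
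\]

\begin{theorem}\label{main}
There are constants $\alpha_0<1$ and $\sigma_0$ such that the following holds whenever $\alpha\in(\alpha_0,1)$, $\sigma\ge\sigma_0$, and $W$ is large enough in terms of $\alpha$.
\begin{enumerate}
\item The infimum in Problem \ref{prob} is $H_\infty$, and no transport path attains it.
\item Every minimizing sequence converges to $G_\infty$ weakly as vector measures.
\item For large $\nu$, the infimum of $H_{\alpha,\sigma}-H_\infty$ over paths with at most $\nu$ edges lies between $c4^{-\nu}$ and $Ce^{-c\nu}$.
\item Every single-route path $G\in\Omega(\bar q)$ has $H_{\alpha,\sigma}(G)\ge H_\infty+c$.
\end{enumerate}
\end{theorem}

\section{A Lower Bound For The Transportation Cost}

This section is devoted to the following estimate.

\begin{theorem}\label{lower}
Let $G\in\Omega(\bar q)$, and let $q$ be compatible with $G$. If some routing of $\bar q$ uses at most $\nu$ routes for the cargo of type $0$, then
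\[
\M(G)\ge\M(G_\infty)+c4^{-\nu}-C\Delta(q).
\]
\end{theorem}

Fix routings of $\bar q$ and $q$, and write $\Delta=\Delta(q)$. For even $k$, the \textit{routes of type} $k$ are those which carry $P^k$ in the routing of $\bar q$. For odd $k$, they are the routes of $q$ between the four pairs in $P^k$, with masses reduced so that each pair has total $\min(q_{ij},\hat q_{ij})$. Thus type $k$ leaves each of $x_k,x_{k+1}$ with mass $1$, up to a total deficit of at most $\Delta$. The symbol $\sum^*$ denotes a sum over routes, or pieces of routes, weighted by their masses.

On an edge, let $\bar F$ be the load of the even types. Let $F^*\le10$ be the larger of $\bar F$ and the load of the odd types. Let $Wh_j$ be the load of the staple bound for $y_j$ under $\bar q$, and let $h=\sum_jh_j$. Then $0\le h_j\le1$ and
\begin{equation}\label{load}
w=\max(Wh+\bar F,F^*).
\end{equation}

\subsection{Spokes}

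We first locate the spokes of $G$. Consider piecewise linear functions $\zeta_j$ on $[0,\infty)$, with $|\zeta_j'|\le\delta$, which vanish at $0$ and on $[R,\infty)$. They define curves
\[
\Gamma_j(r)=rv_j+\zeta_j(r)v_j^\perp
\]
through $0$, $y_j$ and $x_j$. Subdivide the edges of $G$ so that each one either lies in a curve or meets the curves only at its endpoints. An edge is \textit{free} if it lies in some $\Gamma_j$ and points outward, and \textit{paid} otherwise. An integral with no stated domain is taken over the paid edges. Let $F_j(r)$ be the sum of $\bar F$ over the free edges through $\Gamma_j(r)$, and put
\[
Z=\sum_j\int_0^R|\zeta_j'|^2\,dr+\int h .
\]

\begin{lemma}\label{spokes}
The functions $\zeta_j$ can be chosen so that
\[
\M(G)\ge\sum_j\int_0^R(W+F_j)^\alpha\,dr+\int\big((F^*)^\alpha-3\delta(F^*-\bar F)\big)+Z .
\]
\end{lemma}

\begin{proof}
On each edge, let
\[
\chi=\sum_jh_j\,\tau\cdot v_j,\qquad z=(h-\chi)+\sum_jh_j(1-h_j)\in[0,3h].
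\]
Then $\int_G\chi=10R$. Write $Z_0=\int_Gz$.

Pick two staple routes to $y_j$ independently, with probabilities proportional to mass. The expected length of the first is $R+\int_Gh_j(1-\tau\cdot v_j)$. The expected length of the edges used by the second but not by the first is $\int_Gh_j(1-h_j)$. So there is a route $\pi$ of length at most $R+Z_0$ with $\int_{G\setminus\pi}h_j\le Z_0$.

Parametrize $\pi$ by length. Call a time regular if the mean of $1-\tau\cdot v_j$ over every interval containing it is at most $\delta^2/4$. As $\pi$ is polygonal, the regular times form finitely many closed intervals. By the maximal inequality, the other times have measure at most $C\delta^{-2}Z_0$. Any chord of $\pi$ with a regular endpoint advances along $v_j$ with slope at most $\delta$. Replace each maximal irregular arc of $\pi$ by its chord, and let $\Gamma_j$ be the result, continued along the ray. This does not increase length, so $\int_0^R|\zeta_j'|^2dr\le3Z_0$. The regular arcs of $\pi$ are free. Hence
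\begin{equation}\label{Z}
Z\le C\delta^{-2}Z_0 .
\end{equation}

Next, fix an edge. Let $v_j$ be the direction closest to $\tau$, and let $h'=h-h_j$. Then $(h-1)_+\le h'\le C(h-\chi)$. On $(0,10]$ the function $x^\alpha-x$ has derivative at least $-C\ep$, and on $[0,1]$ it is at least $\ep x(1-x)$. Thus $h^\alpha-h\ge\ep h_j(1-h_j)-C\ep h'$, which gives
\[
h^\alpha\ge\chi+\ep z .
\]
Put $w_0=W^\alpha(\chi+\ep z/2)$. Since
\[
(Wh+\bar F)^\alpha-(Wh)^\alpha\ge(W+\bar F)^\alpha-W^\alpha-10(h-1)_+ ,
\]
we obtain, for large $W$,
\begin{equation}\label{free}
w^\alpha\ge w_0+(W+\bar F)^\alpha-W^\alpha .
\end{equation}
Define $h_*$ by $\alpha(2h_*)^{-\ep}=3$. We also claim that
\begin{equation}\label{paid}
w^\alpha\ge w_0+(F^*)^\alpha-3\delta(F^*-\bar F)-10h/h_* .
\end{equation}
If $h\ge h_*$, this follows from $w^\alpha\ge w_0$. If $h<h_*$, then $w\le2h_*W$ for large $W$. By concavity and (\ref{load}),
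\[
w^\alpha-(F^*)^\alpha\ge3W^{-\ep}(w-F^*)\ge3W^\alpha h-3\delta(F^*-\bar F),
\]
and $3W^\alpha h\ge w_0$. This proves (\ref{paid}).

Now integrate (\ref{free}) over the free edges and (\ref{paid}) over the paid edges. Overlapping free edges cause no loss, because $(W+x)^\alpha-W^\alpha$ is subadditive in $x$. The terms $w_0$ contribute $10RW^\alpha+\ep W^\alpha Z_0/2$. By (\ref{Z}), we have $\ep W^\alpha Z_0/2\ge(1+10/h_*)Z$ for large $W$.
\end{proof}

\subsection{Hops and Weights}

The map $sv_k+tv_{k+1}\mapsto\Gamma_k(s)+\Gamma_{k+1}(t)$, for $s,t\ge0$, differs from the identity of the plane by a $C\delta$-Lipschitz map. So it gives coordinates $(s,t)$ on the closed sector $\Sigma_k$ between $\Gamma_k$ and $\Gamma_{k+1}$. The function $\rho=s+t$ is Lipschitz on the plane and comparable to $|x|$. Each paid edge is assigned to the sector containing it, and a paid edge in $\Gamma_k$ is assigned to $\Sigma_k$.

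Stop each route of type $k$ when it first meets $\Gamma_{k-1}\cup\Gamma_{k+2}$, and let $f_k$ be the load of the stopped routes. Only the types $k-1,k,k+1$ occur on a paid edge of $\Sigma_k$. There we put
\[
g=f_k-f_{k-1}-f_{k+1},\qquad F=\max(f_k,f_{k-1}+f_{k+1})=f_{k-1}+f_{k+1}+g_+ .
\]
By parity, $F\le F^*$, and
\begin{equation}\label{between}
\text{both $\bar F$ and $f_{k-1}+f_{k+1}$ lie in }[F-|g|,F^*].
\end{equation}
Write $J=\int(F^*-F)$.

We next choose a level beyond which $G$ no longer resembles the web. Let $M_n$ be the total mass of the stopped routes that meet $\{\rho\le r_n\}$. Let $K\ge40$ be an absolute constant, to be fixed in Proposition \ref{rigid}. Let $N$ be the least $n\ge1$ such that $M_n=0$ or $M_n>Km_n$. It exists because $G$ is finite, so that $M_n$ is eventually constant. Put
\[
\omega_n=m_{\min(n,N)}^{-\ep},\qquad I_n=[0.9\,r_n,\,1.1\,r_n].
\]
The intervals $I_n$ are disjoint. For $r\in I_n$ with $n\le N$, define
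\[
\psi(r)=\psi_n+\tfrac12\omega_na_n(r-r_n),\qquad \omega(r)=\frac{\psi(r)}{\beta r}.
\]
Extend $\omega$ continuously to $[0,\infty)$, affinely between these intervals and by constants at both ends. Set $\psi=\beta r\omega$ everywhere. By (\ref{psi}) and $a_n=2\beta+O(\ep)$,
\begin{equation}\label{omega}
|r\omega'|\le C\ep\omega,\qquad \omega\ge\tfrac12,\qquad \omega=\omega_n(1+O(\ep))\ \text{ on }[r_{n+2},2r_n]\text{ for all }n .
\end{equation}
On the plane, $\omega$ stands for $\omega(\rho)$.

\begin{definition}
A hop of sign $\pm$ in $\Sigma_k$ is a maximal run of consecutive paid edges of $\Sigma_k$ in a stopped route of type $k\mp1$.
\end{definition}

The hops in $\Sigma_k$ have total load $f_{k-1}+f_{k+1}$. A hop of sign $+$ starts on $\Gamma_k$, and one of sign $-$ starts on $\Gamma_{k+1}$. Each ends on one of these two curves. Let $\tau^+$ be the unit vector from $v_k$ toward $\lambda v_{k+1}$, and $\tau^-$ the one from $v_{k+1}$ toward $\lambda v_k$. Given a small $\eta\ge\ep$, call a hop \textit{straight} if
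\[
\int_{hop}\omega(1-\tau\cdot\tau^\pm)\le\eta\int_{hop}\omega .
\]

\begin{lemma}\label{straight}
A straight hop of sign $\pm$ which starts at $\Gamma_j(s)$ ends at a point $\Gamma_{j\pm1}(t)$ with $t/s=\lambda+O(\sqrt\eta)$. It has length at most $Cs$, and stays within $C\sqrt\eta\,s$ of the segment $[sv_j,\lambda sv_{j\pm1}]$. These constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
Let $L=\int_{hop}\omega$. By (\ref{omega}), the point $\omega(x)x$ moves along the hop with velocity $\omega(\tau+O(\ep))$. By the Cauchy--Schwarz inequality, its displacement over an initial part of weighted length $L'$ is $L'\tau^\pm+O(\sqrt\eta L)$. The curve $r\mapsto\omega(r)\Gamma_j(r)$ has direction $v_j+O(\ep)$, which is transversal to $\tau^\pm$. So the hop cannot end on $\Gamma_j$. It follows that
\[
\omega(t)\Gamma_{j\pm1}(t)-\omega(s)\Gamma_j(s)=L\big(\tau^\pm+O(\sqrt\eta)\big).
\]
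Thus $L\le Cs\omega(s)$ and $t\omega(t)=(\lambda+O(\sqrt\eta))s\omega(s)$. Also $\omega(x)x/\omega(s)$ stays within $C\sqrt\eta\,s$ of the stated segment. By (\ref{omega}), $\rho$ is then comparable to $s$ and $\omega=\omega(s)(1+O(\ep))$ along the hop. The claims follow.
\end{proof}

In particular, a stopped route has at most one straight hop. A straight hop from $\Gamma_j(s)$ to $\Gamma_{j\pm1}(t)$ is \textit{good}, of class $\mathfrak c=(j,\pm,n)$, if $s\in I_n$ and $t\in I_{n+1}$. All other hops are \textit{bad}. We now fix $\eta$ as an absolute constant, so small that the following statements hold for small $\ep$.
\begin{enumerate}
\item[(i)] A straight hop has $t\omega(t)\le0.6\,s\omega(s)$, and $|\log(tr_n/(sr_{n+1}))|\le1/40$ for every $n$.
\item[(ii)] A good hop of level $n$ lies in $\{r_{n+2}\le\rho\le2r_n\}$.
\item[(iii)] Good hops with the same sector and sign but different levels are disjoint.
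\end{enumerate}
For (iii), note that the segments in Lemma \ref{straight} are parallel and the $I_n$ are well separated.

To each hop we attach a weighted length $L$, a defect density $d\ge0$, and a defect $Q=\int_{hop}d$:
\[
\begin{array}{lll}
L=\omega_n\,length,& d=\omega_n(1-\tau\cdot\tau_{\mathfrak c})&\text{for a good hop of class }\mathfrak c,\\[2pt]
L=\int_{hop}\omega,& d=\omega(1-\tau\cdot\tau^\pm)&\text{for a bad hop.}
\end{array}
\]
In both cases $d=\omega(1-\tau\cdot\tau^\pm+O(\ep))$. Let $\mu_{\mathfrak c}=\mu_n^\pm(j)$ be the total mass of class $\mathfrak c$, and let $f_{\mathfrak c}\le\mu_{\mathfrak c}$ be its load. We measure the distance from $G$ to the web by
\begin{gather*}
D=\wsum_{hops}Q+\int\omega|g|+\int_{free}\omega\sum_kf_k,\qquad B=\wsum_{bad}L,\qquad
U=\sum_{\mathfrak c}\omega_nr_n|\mu_{\mathfrak c}-m_n|,\\
T=m_N\omega_Nr_N,\qquad \Theta=D+B+U+T+\Delta .
\end{gather*}
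Note that
\begin{equation}\label{tail}
\sum_{\mathfrak c:\,n\ge N}\mu_{\mathfrak c}\omega_nr_n\le CT+U .
\end{equation}

\subsection{Rigidity of the Web}

Functions $\xi_j$ on the curves $\Gamma_j$ are extended to the plane by the formula
\begin{equation}\label{extend}
\big(s\,\xi_k(\rho)+t\,\xi_{k+1}(\rho)\big)/\rho\quad\text{on }\Sigma_k .
\end{equation}
Call a Lipschitz function $\xi$ on $[0,\infty)$ \textit{admissible} if $\xi(0)=0$ and $|\xi'|\le C\omega$. Then $|\xi|\le Cr\omega$, so an extension of admissible functions has derivative at most $C\omega$ along any edge.

Given admissible functions $\xi_j^\pm$, let $\Xi_k$ be the extension which equals $\xi_k^-$ on $\Gamma_k$, equals $\xi_{k+1}^+$ on $\Gamma_{k+1}$, and vanishes on the other curves. It vanishes at the end of each stopped route of type $k$. The \textit{drop} of a hop of sign $\pm$ in $\Sigma_k$ is the initial value of $\Xi_k+\Xi_{k\mp1}$ minus its final value. Integrate $-\partial_\tau\Xi_k$ along the stopped routes of type $k$, sum over $k$, and substitute $f_k=f_{k-1}+f_{k+1}+g$ in $\Sigma_k$. This gives
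\begin{equation}\label{identity}
\sum_j(\xi_j^++\xi_j^-)(1)+O(\Delta)=\wsum_{hops}drop-\sum_k\int_{\Sigma_k}g\,\partial_\tau\Xi_k-\sum_k\int_{free}f_k\,\partial_\tau\Xi_k ,
\end{equation}
where $\int_{\Sigma_k}$ is over the paid edges of $\Sigma_k$. Every drop is $O(L)$, and a hop which is not straight has $L\le Q/\eta$. Hence
\begin{equation}\label{conserve}
\wsum_{straight}\big(\xi_j^+(s)+\xi_j^-(s)-\xi_{j\pm1}^\pm(t)\big)=\sum_j(\xi_j^++\xi_j^-)(1)+O(D+\Delta).
\end{equation}
The sum may be restricted to good hops, with a further error $O(B)$.

Let $\varrho(r)=\min\{1,\min_n|\log(r/r_n)|\}$ and $\Pi=\sum^*_{good}\omega_nr_n\varrho(s)^2$.

\begin{proposition}\label{rigid}
If $K$ is a large enough absolute constant, then $\Theta+\Pi\le C(D+Z+\Delta)$.
\end{proposition}

\begin{proof}
The constants in this proof do not depend on $K$.

\textit{Positions.} Apply (\ref{conserve}) with every $\xi_j^\pm$ equal to $\xi=r\omega\varrho^2$. Note that $\xi(1)=0$. For a straight hop, let $n$ minimize $|\log(s/r_n)|$, and put $\vartheta=|\log(tr_n/(sr_{n+1}))|$. Then $\varrho(t)\le\varrho(s)+\vartheta$, so (i) gives
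\begin{equation}\label{contract}
2\xi(s)-\xi(t)\ge s\omega(s)\big(0.8\,\varrho(s)^2-1.2\,\vartheta^2\big).
\end{equation}
If the hop is bad, then $\varrho(s)\ge1/20$ by (i), and the right side is at least $cL$.

Suppose the hop is good. The component of its chord normal to $\tau_{\mathfrak c}$ has square at most $Cr_nQ/\omega_n$, by the Cauchy--Schwarz inequality. Up to sign, this component is $(t-sr_{n+1}/r_n)\cos\theta_n+O(\sqrt{r_nz_n})$, where
\[
z_n=r_n^{-1}\max_j\max_{[0,2r_n]}\zeta_j^2\le\min(2Z,\,4\delta^2r_n).
\]
Hence $s\omega(s)\vartheta^2\le C(Q+\omega_nz_n)$. Since $\sum_nm_n\omega_n\le C$, we also have $\sum_{\mathfrak c}\mu_{\mathfrak c}\omega_nz_n\le CZ+4\delta^2U$. Summing (\ref{contract}), and adding the hops which are not straight, we get
\begin{equation}\label{BU}
B+\Pi\le C(D+Z+\Delta+\delta^2U).
\end{equation}

\textit{Masses.} Let $\mu_n(j)=\mu_n^+(j)+\mu_n^-(j)$ and $E_n^\pm(j)=\mu_n(j)-\mu_{n-1}^\pm(j\mp1)$, where $\mu_{-1}^\pm=1$. Let $\xi_j^\pm$ equal $\omega_nr_n\operatorname{sign}E_n^\pm(j)$ on each $I_n$. Extend it affinely between these intervals and by a constant beyond $I_0$. Then (\ref{conserve}) gives
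\[
\sum_{j,\pm,n}\omega_nr_n|E_n^\pm(j)|\le C(D+B+\Delta).
\]
The vectors $o_n=(\mu_n(j)-2m_n)_j$ satisfy $o_0=E_0^+$ and
\[
o_{n-1}(j)=o_n(j+1)+o_n(j-1)-E_n^+(j+1)-E_n^-(j-1).
\]
The adjacency matrix of the $10$-cycle has eigenvalues $2\cos(i\pi/5)$, $i\in\mathbb{Z}_{10}$, and all of them have modulus greater than $0.6$. So, in the Euclidean norm,
\[
0.6\,|o_n|\le|o_{n-1}|+|E_n^+|+|E_n^-|.
\]
On the other hand, $\omega_nr_n\le0.55\,\omega_{n-1}r_{n-1}$. The series $\sum_n\omega_nr_n|o_n|$ converges because $G$ is finite. Multiplying by $\omega_nr_n$ and summing, we see that it is at most $C(D+B+\Delta)$. Since $\mu_{n-1}^\pm(j\mp1)-m_{n-1}=o_n(j)-E_n^\pm(j)$, we get $U\le C(D+B+\Delta)$. With (\ref{BU}), this bounds $B$, $\Pi$ and $U$.

\textit{The last level.} If $M_N=0$, there is no good hop of level $N$, and so $T\le U$. Suppose $M_N>Km_N$. The function $\rho$ increases along free edges. So each route counted in $M_N$ has paid length at least $cr_N$ in $A=\{r_N\le\rho\le r_{N-1}\}$. On a paid edge, $\sum_kf_k$ is $g$ plus twice the load of the hops. By (ii), good hops meet $A$ only if $|n-N|\le3$. Integrating $\omega\sum_kf_k$ over the paid edges in $A$ gives
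\[
cKT\le C(T+U+B+D).
\]
For large $K$, this gives $T\le U+B+D$.
\end{proof}

With $K$ now fixed, the definition of $N$ gives $F\le Cm_{\min(n,N)}$ wherever $\rho\le2r_n$. Together with $F\le10$ and (\ref{omega}), this implies
\begin{equation}\label{Fbound}
F^{-\ep}\ge(1-C\ep)\,\omega\quad\text{wherever }F>0 .
\end{equation}
Also $\mu_{\mathfrak c}\le M_n\le Km_n$ for $n<N$.

Strict concavity of the cost penalizes hops of one class which do not share their edges. The relevant quantity is
\[
Y=\sum_{\mathfrak c:\,n<N}\frac{\omega_n}{m_n}\int f_{\mathfrak c}(\mu_{\mathfrak c}-f_{\mathfrak c}).
\]
The next lemma uses it to replace the endpoints of the good hops by one junction for each curve and level.

\begin{lemma}\label{junction}
There are radii $\bar r_{j,n}\in I_n$, with $\bar r_{j,0}=1$, which have the following property. If each $\Phi_{\mathfrak c}$ is $C\delta\omega_n$-Lipschitz and bounded by $C\delta\omega_nr_n$ on $I_n\times I_{n+1}$, then
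\[
\wsum_{good}\Phi_{\mathfrak c}(s,t)=\sum_{\mathfrak c}m_n\Phi_{\mathfrak c}(\bar r_{j,n},\bar r_{j\pm1,n+1})+O\big(\delta(Y+\Theta)\big).
\]
\end{lemma}

\begin{proof}
For a nonempty class $\mathfrak c=(j,+,n)$ with $n<N$, let $\bar r_{j+1,n+1}$ be the mean of $t$ over the class. All remaining radii are given by $\bar r_{j,n}=r_n$.

Take two hops of such a class, and integrate the derivative of the coordinate $t$ along both. This shows that their final values of $t$ differ by at most $C$ times the length of the edges used by only one of them. Summing over pairs,
\[
\mu_{\mathfrak c}\wsum_{class\ \mathfrak c}|t-\bar r_{j+1,n+1}|\le C\int f_{\mathfrak c}(\mu_{\mathfrak c}-f_{\mathfrak c}).
\]
We use this when $\mu_{\mathfrak c}\ge m_n/2$. Otherwise we use $\mu_{\mathfrak c}\le|\mu_{\mathfrak c}-m_n|$, and for $n\ge N$ we use (\ref{tail}). Thus the sum of $\omega_{n+1}|t-\bar r_{j+1,n+1}|$ over the good hops of sign $+$ is at most $C(Y+\Theta)$.

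Let $\xi_j$ be an admissible function equal to $\omega_n|r-\bar r_{j,n}|$ on each $I_n$. Applying (\ref{conserve}) with $\xi_j^+=\xi_j$ and $\xi_j^-=0$ gives the same bound for the sum of $\omega_n|s-\bar r_{j,n}|$ over all good hops. Applying it with $\xi_j^+=0$ and $\xi_j^-=\xi_j$ then gives the bound for the final points of the good hops of sign $-$. So moving all endpoints to the radii $\bar r_{j,n}$ changes the left side by $O(\delta(Y+\Theta))$. Replacing $\mu_{\mathfrak c}$ by $m_n$ changes it by $O(\delta U)$.
\end{proof}

\subsection{Comparison of Costs}

We compare the cost of the paid edges with the linear quantity
\[
\Lambda=\wsum_{hops}L+\int\omega g_+ .
\]

\begin{lemma}\label{concave}
We have $\int F^\alpha\ge\Lambda+\ep Y-C\ep\Theta$.
\end{lemma}

\begin{proof}
Write $F^\alpha=F^{-\ep}F$, and split the second factor into $g_+$ and the loads of the hops. For $g_+$, the bad hops, and the good hops with $n\ge N$, we use (\ref{Fbound}). By (\ref{tail}), the total loss is $O(\ep\Theta)$.

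For a class $\mathfrak c$ with $n<N$, convexity gives $F^{-\ep}\ge\omega_n+\ep\omega_n(m_n-F)/m_n$. The first term yields the weighted lengths $L$. In the second we write
\[
m_n-F=(\mu_{\mathfrak c}-f_{\mathfrak c})+(m_n-\mu_{\mathfrak c})-(F-f_{\mathfrak c}).
\]
After we multiply by $f_{\mathfrak c}$, integrate and sum, the first part yields $\ep Y$. The second yields $O(\ep U)$, because $\int f_{\mathfrak c}\le Cm_nr_n$.

For the third part, consider a point where $f_{\mathfrak c}>0$. There $F\le Cm_n$. By (iii), $F-f_{\mathfrak c}$ is the sum of $g_+$, the load of the bad hops, and the load of at most one class $\mathfrak c'$ of the opposite sign. The first two contribute $O(\ep(D+B))$. Since $\tau^+\ne\tau^-$, the defect densities of the two classes satisfy $d_{\mathfrak c}+d_{\mathfrak c'}\ge c\omega_n$. Hence
\[
\frac{\omega_n}{m_n}f_{\mathfrak c}f_{\mathfrak c'}\le C(f_{\mathfrak c}d_{\mathfrak c}+f_{\mathfrak c'}d_{\mathfrak c'}),
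\]
and the last contribution is $O(\ep D)$.
\end{proof}

\begin{lemma}\label{calib}
We have
\[
\Lambda\ge20\psi_0+\frac{D}{20}+\sum_{j,n}m_n\kappa_n(\bar r_{j,n+1}-r_{n+1})-C(\ep\Theta+\delta Y+\Delta).
\]
\end{lemma}

\begin{proof}
Apply (\ref{identity}) with every $\xi_j^\pm$ equal to $\psi$. Its left side is $20\psi_0+O(\Delta)$. In $\Sigma_k$,
\[
\Xi_{k-1}=\beta\omega s,\qquad \Xi_k=\beta\omega(s+t),\qquad \Xi_{k+1}=\beta\omega t .
\]
We have $\tau^+\cdot v_k=-2\beta$ and $\tau^+\cdot v_{k+1}=-\beta$, and symmetrically for $\tau^-$. Also $\beta/\cos(\gamma/2)\approx0.465$ and $\beta/\sin\gamma\approx0.753$. So on the paid edges of $\Sigma_k$,
\begin{equation}\label{grad}
-\partial_\tau(\Xi_k+\Xi_{k\mp1})=\omega\big(\tau\cdot\tau^\pm+O(\ep)\big),\qquad
|\partial_\tau\Xi_k|\le\frac\omega2,\qquad |\partial_\tau\Xi_{k\pm1}|\le0.76\,\omega .
\end{equation}

On a free edge with $f_k>0$, we have $\partial_\tau\Xi_k\ge\omega/20$. On a paid edge of $\Sigma_k$, we claim that
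\begin{equation}\label{mismatch}
-g\,\partial_\tau\Xi_k\le\omega g_+-\frac{\omega|g|}{20}+\frac{19}{20}\wsum d ,
\end{equation}
where the sum is over the hops using the edge. For $g\ge0$ this follows from (\ref{grad}). For $g<0$, these hops have total mass at least $|g|$. By (\ref{grad}) and $d\le3\omega$, each of them satisfies $\partial_\tau\Xi_k\le d-\omega/5\le\frac{19}{20}d-\frac{\omega}{20}$. This proves (\ref{mismatch}).

It remains to compute the drops. By (\ref{grad}), every hop has $drop=L-Q+O(\ep L)$. For a good hop with $n<N$ we need an exact formula. By (\ref{psi}), (\ref{edge}) and (\ref{force}),
\[
drop=2\psi(s)-\psi(t)=\omega_n(a_ns-b_nt)-\tfrac12\kappa_n(t-r_{n+1}).
\]
Since $L-Q=\omega_n\tau_{\mathfrak c}\cdot(\Gamma_{j\pm1}(t)-\Gamma_j(s))$, this says that $drop=L-Q-\Phi_{\mathfrak c}(s,t)$, where
\[
\Phi_{\mathfrak c}(s,t)=\tfrac12\kappa_n(t-r_{n+1})+\omega_n\tau_{\mathfrak c}\cdot\big(\zeta_{j\pm1}(t)v_{j\pm1}^\perp-\zeta_j(s)v_j^\perp\big).
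\]
For $n\ge N$ the same formula holds with an error $O(\ep L)$. Inserting all this in (\ref{identity}) and using (\ref{tail}), we obtain
\[
20\psi_0\le\Lambda-\frac{D}{20}-\wsum_{good}\Phi_{\mathfrak c}(s,t)+C(\ep\Theta+\Delta).
\]
Now apply Lemma \ref{junction}. The two edges of level $n$ which leave $r_nv_j$ have opposite components along $v_j^\perp$, and so do the two which enter $r_{n+1}v_j$. Hence all terms containing $\zeta$ cancel. The terms containing $\kappa_n$ give the stated sum.
\end{proof}

\begin{lemma}\label{ride}
We have
\[
\sum_j\int_0^R(W+F_j)^\alpha dr\ge10R(W+1)^\alpha-\sum_{j,n}m_n\kappa_n\bar r_{j,n+1}-C\delta(Y+\Theta+J).
\]
\end{lemma}

\begin{proof}
Let $\tilde F_j=2m_n$ on $(\bar r_{j,n+1},\bar r_{j,n})$. The first two terms on the right add up to $\sum_j\int_0^R(W+\tilde F_j)^\alpha dr$. Define $\delta$-Lipschitz functions
\[
\xi_j(r)=\int_0^{\min(r,R)}\alpha(W+F_j(r'))^{-\ep}\,dr' .
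\]
By concavity, $(W+F_j)^\alpha\ge(W+\tilde F_j)^\alpha+\xi_j'(F_j-\tilde F_j)$ on $[0,R]$.

Let $\Xi$ be the extension (\ref{extend}) of the $\xi_j$. The unstopped routes of even type take mass $1$ from each $x_j$ and bring mass $1$ to each $y_j$. Since $\Xi(x_j)=\Xi(y_j)$, we have $\int_G\bar F\,\partial_\tau\Xi=0$. Separating the free edges and using (\ref{between}), we get
\[
\sum_j\int_0^R\xi_j'F_j\,dr=-\int\bar F\,\partial_\tau\Xi=\wsum_{good}\big(\xi_j(s)-\xi_{j\pm1}(t)\big)+O\big(\delta(\Theta+J)\big).
\]
By Lemma \ref{junction}, the last sum differs by $O(\delta(Y+\Theta))$ from
\[
\sum_{j,n}2m_n\big(\xi_j(\bar r_{j,n})-\xi_j(\bar r_{j,n+1})\big)=\sum_j\int_0^R\xi_j'\tilde F_j\,dr. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $F\le F^*\le10$, we have $\int(F^*)^\alpha\ge\int F^\alpha+J/2$. By (\ref{between}), $\int(F^*-\bar F)\le J+2D$. Now combine Lemmas \ref{spokes}, \ref{concave}, \ref{calib} and \ref{ride}. The terms containing $\bar r_{j,n+1}$ cancel, and (\ref{cost}) gives
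\[
\M(G)-\M(G_\infty)\ge\frac{D}{20}+Z+\frac J2+\ep Y-C\ep\Theta-C\delta(Y+J)-C\Delta .
\]
Recall that $\delta=\ep^2$. For small $\ep$, Proposition \ref{rigid} therefore yields
\begin{equation}\label{stable}
\M(G)-\M(G_\infty)\ge c(\Theta+\Pi+Z+J)-C\Delta .
\end{equation}
The hops of class $(1,+,n)$ belong to routes of type $0$, and each route contains at most one good hop. So one of these classes with $n\le\nu$ is empty. Thus $\Theta\ge U\ge m_nr_n\ge\frac12\,4^{-\nu}$.
\end{proof}

\section{The Optimal Transport System}

\begin{proof}[Proof of Theorem \ref{main}]
For $n\ge1$, form $G_n$ from $G_\infty$ as follows. Delete the edges of level at least $n$. Join each $r_nv_j$ to $0$ by two segments which leave the spokes, with weight $2m_n$ and total length at most $2r_n$. Replace the part of each spoke inside radius $r_n$ by one edge of weight $W+2m_n$. Cargo which used the deleted edges now goes to $0$ and then out along the spoke of its consumer. So $G_n$ is a transport path with $O(n)$ edges, compatible with both $\bar q$ and $\hat q$. By Lemma \ref{econ}, $\mathcal{V}(G_n)=S(\hat q)-S(\bar q)$. Hence
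\begin{equation}\label{upper}
H_{\alpha,\sigma}(G_n)\le H_\infty+Cm_n^\alpha r_n .
\end{equation}

Conversely, let $G\in\Omega(\bar q)$, and let $q\in\mathcal{F}_G$ attain its exchange value. By Lemma \ref{econ},
\[
H_{\alpha,\sigma}(G)-H_\infty\ge\M(G)-\M(G_\infty)+\sigma\Delta(q).
\]
Take $\sigma_0$ to be the constant $C$ in (\ref{stable}). Then the right side is at least $c(\Theta+\Pi+Z+J)$. This is at least $c4^{-\nu}$ if the cargo of type $0$ uses at most $\nu$ routes.

Together with (\ref{upper}), this proves (1). On a single-route path we may take $\nu=4$, which proves (4). If $G$ has at most $\nu$ edges, a routing of $\bar q$ is a nonnegative solution of at most $\nu+110$ linear equations. A basic solution uses at most that many routes. With (\ref{upper}), this proves (3).

Finally, along a minimizing sequence, $\Theta$, $\Pi$, $Z$ and $J$ tend to $0$. The associated vector measures have bounded mass, because the costs are bounded and $w\le10W+10$. The curves $\Gamma_j$ converge to the ten rays. On the paid edges, $w=Wh+\bar F$ differs from the load of the good hops by an amount which tends to $0$ in $L^1$. For each class $\mathfrak c$, we have $\mu_{\mathfrak c}\to m_n$, and the means of $|s-r_n|$ and of $Q$ tend to $0$. So its hops converge to the edge $\mathfrak c$ of $G_\infty$. The levels beyond $n$ contribute a mass of at most $C(m_nr_n+U)$. Thus any weak limit agrees with $G_\infty$ off the ten rays. The difference is a compactly supported vector measure without divergence, carried by a star of ten segments, and so it vanishes. This proves (2).
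\end{proof}

\begin{remark}
The proof of Theorem \ref{lower} uses the weights only through (\ref{load}). So it also applies when $w$ is merely a capacity, which must dominate the load of each plan. Thus the cheapest directed network for two given demand scenarios, under the cost $w^\alpha$, need not be finite either.
\end{remark}

\begin{remark}
Our argument needs $\alpha$ close to $1$, and we have not computed $\alpha_0$. We do not know whether Problem \ref{prob} always has a finite minimizer for small $\alpha$, for instance for $\alpha\le1/2$.
\end{remark}

\end{document}
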